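# Brent's Last Crusade: In-Place Scheduling of Linear-Work Parallel Algorithms on Unordered Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Synchronous Strict PIP model of Goodrich and Sridhar gives a parallel algorithm only its input array and $O(1)$ private words per processor. Algorithms for this model have been designed one problem at a time. We give a general scheduler. It applies when the input consists of $n$ records of $O(\log n)$ bits whose order may be discarded, and the answer is a subset of the records or goes to a write-only output. Every deterministic CRCW PRAM algorithm for such a problem with polylogarithmic span and work at most $cn\log\log\log n$, for a small constant $c>0$, can be run strictly in place in $(n/p)\,\mathrm{polylog}(n)$ time for every $p\le n$. This covers connectivity, biconnectivity, planarity and maximal matching on edge arrays.

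Using random oracles, we show that this range is the best possible, up to the constant $c$, for schedulers that treat instructions as black boxes. A sufficiently large constant in the work bound, or any superpolylogarithmic span, can force a superpolylogarithmic slowdown.

## I. Introduction

Designers of parallel algorithms rarely need to think about the number of processors. By Brent's theorem [2], an algorithm with work $W$ and span $T$ runs on $p$ processors in $O(W/p+T)$ time. The theorem does not save memory, however. If $n$ virtual processors each hold one word, the schedule stores $n$ extra words even when $p=1$. An algorithm that is in-place for $n$ processors thus loses that property when it is scaled down. This paper asks when a scheduler can scale down the memory too.

### A. Prior Work

Gu, Obeya, and Shun [3] introduced the Strong and Relaxed parallel in-place (PIP) models. A Strong PIP algorithm is a fork-join algorithm with polylogarithmic span, no auxiliary heap, and $O(\log n)$ words of stack when run sequentially. Their general transformation, for decomposable problems, yields Relaxed PIP algorithms, which use $O(n^{1-\epsilon})$ auxiliary words and $n^{\epsilon}\,\mathrm{polylog}(n)$ span. Their graph algorithms also belong to the relaxed model.

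Goodrich and Sridhar [1] call a PRAM algorithm ***Synchronous Strict PIP*** if, for every $1\le p\le n$, it takes $O((n/p)\,\mathrm{polylog}(n))$ time with $O(1)$ private words per processor and no shared memory beyond the input. They obtain such algorithms for prefix sums, partition, list and tree contraction, random permutation, and presorted convex hulls. Each schedule uses the structure of its problem.

Some restriction on a general scheduler is to be expected. Assuming a logspace one-way permutation, Cook *et al.* [6] show that there are maps in which every output bit depends on four input bits, and which cannot overwrite their input in place. On the positive side, the order of an array is a well-known source of memory. Franceschini, Muthukrishnan, and Pătraşcu [5] compress sorted integers to make room for radix sort, and Hutton and Melrod [4] use order encodings in parallel. Such methods free only a fraction of the input's space, while an algorithm may need many times the input's space.

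The remaining gap can be closed by recomputation. The classical space-saving simulations [7], [8], and that of Williams [9], can take exponential time. For a fixed circuit of size $W$, Lengauer and Tarjan [10], building on [11], showed that pebbling with $S$ pebbles takes worst-case time $S\cdot 2^{2^{\Theta(W/S)}}$, for $S$ above the threshold $\Theta(W/\log W)$. Bilardi and De Stefani [12] gave a simple decomposition for such upper bounds, which we use. These tradeoffs do not apply directly to a PRAM. Its dependency graph is revealed only as it runs, and writing that graph down takes $\Theta(W)$ words.

### B. Our Contributions

Words have $w$ bits, where $\log n\le w=O(\log n)$, and a record is a fixed number of words. We assume throughout that $n$ is sufficiently large. We schedule the following programs.

**Definition 1 (Set Program).** A *set program* is a deterministic CRCW PRAM algorithm that receives $n$ records, read-only and in lexicographic order. It has a zero-initialized shared memory addressed by words. It answers by marking input records, by sending words to a write-only output, or both.

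The program runs in *steps*, whose sizes it specifies in designated memory cells. A step consists of numbered *tasks*, each executing $O(1)$ word instructions. Reads see the memory as it was when the step began. Write conflicts are resolved by a fixed priority on values or task numbers. The work is the number of tasks and the span is the number of steps. A step may instead sort $m$ items of $O(1)$ words, at a charge of only $m$ work.

Any deterministic work-span algorithm that accepts its records in arbitrary order and answers in one of these ways is a set program. We place no separate limit on its memory.

**Theorem 2 (In-Place Brent Theorem).** *A set program with span $T$ and a known work bound $W$, where $n\le W\le cn\log\log n$ for a sufficiently small constant $c>0$, can be run deterministically on a CREW PRAM with any $p\le n$ processors in time*
$$\Big(\frac Wp+T\Big)\cdot T\log^3 n\cdot 2^{2^{O(W/n)}}.$$
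*The schedule uses $O(1)$ private words per processor and no shared memory besides the input array, which may start in any order. At the end, the array holds the original records with the marked ones first.*

Constants may depend on the record size, the task size and $w/\log n$. The program may also use $o(n)$ random words.

**Corollary 3.** *A set program with polylogarithmic span and work at most $cn\log\log\log n$, for a sufficiently small constant $c>0$, has a Synchronous Strict PIP schedule. It also has a Strong PIP schedule with $n\,\mathrm{polylog}(n)$ work.*

Table I lists some consequences. The allowance for superlinear work lets us use deterministic algorithms whose bounds involve the inverse Ackermann function $\alpha$.

| Problem on an array of $n$ edges | Work of the set program | Form of the answer |
|---|---|---|
| List ranking | $O(n)$ [19] | write-only |
| Connected components | $O(n\alpha(n))$ [20] | write-only |
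| Biconnected components | $O(n\alpha(n))$ [20] | write-only |
| Spanning forest; bridges | $O(n\alpha(n))$ [20] | prefix of the array |
| Planarity testing | $O(n\alpha(n))$ [20], [21] | one bit |
| Maximal matching | $O(n)$ [22] | prefix of the array |
| Minimum spanning forest | $O(n)$ expected [23] | prefix of the array |

*Table I. Synchronous Strict PIP algorithms obtained from Corollary 3. The last is randomized and its time bound holds in expectation.*

Our schedules are not work-efficient, and their constants are large. Our second result shows that both sources of slowdown, the span and the ratio $W/n$, are inherent for black-box scheduling. Like Brent's theorem, Theorem 2 remains valid if instructions include calls to arbitrary functions on $O(1)$ words. We count such calls.

**Theorem 4.** *Let $w=\lceil c_0\log n\rceil$ for a sufficiently large constant $c_0$. Consider randomized machines with $2n$ words of memory in total. Relative to random oracles, there are set programs with one-word answers for which any such machine that is correct with probability at least $1/2$ must make the following number of oracle calls in the worst case.*

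*(a) For each integer $k\ge1$ with $2^k\le\log n$, a program with work $O(kn)$ and span $O(\log^2n)$ requires $n\cdot 2^{2^{k-1}}$ calls.*

*(b) For each sufficiently large $g\le n$, a program with work $O(n)$ and span $O(g\log n)$ requires $\Omega(n\,g^{1/6})$ calls.*

Part (a), with $k=\lceil2\log\log\log n\rceil+1$, shows that the work bound in Corollary 3 is optimal up to its constant. Part (b) shows that the span hypothesis is necessary. With $g=\lceil\log n\rceil$, it also rules out a work-efficient black-box scheduler. The machines may encode their memory arbitrarily. We do not determine the optimal exponent of $T$ in the slowdown, which lies between $1/6$ and $1$.

There are two main new ingredients. In Section III, we learn a coarse version of the dependency graph that needs only a few bits per write and still suffices for recomputation. In Section IV-C, we prove a lower bound on the total work needed to answer a large batch of adaptive reads. Part (a) adapts the pebbling arguments of [10], [11]. We prove it in full because we need small span.

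## II. Workspace from an Unordered Input

All our routines are sequences of ***parallel loops***. Each iteration uses $O(1)$ private words, no two iterations write the same word, and no iteration changes a bit on which another depends. Hence $p$ processors can take the iterations in any order. For example, Batcher's network [17] sorts $m$ items in place with $O(\log^2m)$ loops, in $O(\lceil m/p\rceil\log^2m)$ time.

We first free a constant fraction of the array, following the idea of [5]. Sort the records. Let $\lambda=\lfloor\frac12\log n\rfloor$, and call the first $\lambda$ bits of a record its *head*. The first two bits divide the sorted array into four segments. Every processor finds the three boundaries by binary search and keeps them privately. The first two bits of every record are now free. We reserve the second one as a mark bit.

For each of the at most $\sqrt n$ head values, count the records with a smaller head by binary search. This table has $O(\sqrt n\log n)$ bits, so it fits in the first bits of the records. The head of record $j$ can now be recovered from $j$ by binary search in the table, in $O(\log^2n)$ time. The other $\lambda-2$ head bits of every record are therefore free as well. Groups of $O(1)$ consecutive records each supply one word of workspace.

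To undo the encoding, restore those $\lambda-2$ bits from the table and then erase the table. Sort each of the four segments so that its marked records come first, and count them. Restore the first two bits from the segment boundaries. Finally, bring the marked records together with $O(1)$ rotations, each made of three reversals. We have shown the following.

**Lemma 5.** *There is a constant $\beta>0$ such that the input can be recoded in place, in $O((n/p)\log^2n)$ time, to provide*

1. *$\beta n$ words of shared workspace with constant access time,*
2. *one mark bit per record, and*
3. *read access to the $j$-th smallest record in $O(\log^2n)$ time.*

*The records can be restored in the same time, with the marked ones first.*

From now on, all arrays, task registers and recursion stacks live in this workspace.

## III. The Nested Sweep Paradigm: Scheduling Arbitrary Set Programs

Fix an integer $1\le d\le\frac12\log\log n$. We show how to run a set program in $O(W/d)$ words of workspace.

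### A. Epochs and Tags

We first remove the sorting steps. After padding by a constant factor, Leighton's columnsort [18] sorts $m$ items with $O(1)$ fixed permutations and $O(1)$ rounds of sorting disjoint blocks of size $O(m^{2/3})$. We treat each block sort as one large task, whose cost is its size and which we execute with Batcher's network. Ordinary tasks have cost 1. This changes $W$ and $T$ by constant factors.

List the tasks by step, and by number within a step. Let $b=\lceil W/(d2^d)\rceil$. Cut the list into ***epochs***, closing an epoch as soon as its cost reaches $b$. A step may be split among several epochs. Every task costs at most $b$, so every epoch costs at most $2b$. The number of epochs is at most
$$K=d2^d+1.$$
An epoch reads the designated cells at the start of each step in which it takes part. Including these reads, it makes $O(b)$ reads and writes.

Record a write as a tuple
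$$(\text{address},\ \text{step},\ \text{priority},\ \text{serial number},\ \text{value}).$$
Each task reserves a serial number for every write it might make. Serial numbers thus lie in a range of size $O(W)$ and are the same in every execution. The ***source*** of a read in step $t$ is the lexicographically largest write to that address from a step before $t$. A read with no source returns 0. Reads of the input are served separately, by Lemma 5.

A write has ***tag*** $e$ if it belongs to an epoch before $e$ and is the source of a read in epoch $e$. The writes with tag $e$ form the ***inbox*** of $e$, which has size $O(b)$. We store the tags as $K$ bit vectors indexed by serial number. These contain no addresses or values, and they occupy
$$O(WK/\log n)=O(W/d)$$
words. We also store the step and number of each epoch's first task.

**Lemma 6.** *Given its inbox and first task, an epoch can be executed, and its writes sorted, with $O(b)$ words in $O((W/p+T)\log^3n)$ time.*

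*Proof.* The source of each read, if there is one, lies in the inbox or among the epoch's own writes. It is therefore the largest eligible write in their union.

Sort the inbox once. After the $j$-th step of the epoch, sort together the writes of the last $2^\nu$ steps, where $2^\nu$ is the largest power of two dividing $j$. The epoch's writes then always form $O(\log n)$ sorted runs, so a read is answered by $O(\log n)$ binary searches. There are $O(T)$ sorts, of total size $O(b\log n)$. The bound follows. ∎

### B. Replaying the Past

Suppose that the tags of the first few epochs are known. We show how to regenerate all the writes of those epochs.

A write of epoch $e'$ with tag $e$ is a *message* from $e'$ to $e$. There are $O(W)$ messages in all. For an interval $I$ of epochs, let $\mathrm{vol}(I)$ count the messages with both ends in $I$. Let $\mathrm{width}(I)$ be the largest number of these that cross a single boundary between consecutive epochs. The next lemma is a form of the budget decomposition of [12].

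**Lemma 7.** *For every integer $d\ge1$, an interval $I$ can be partitioned into at most $2^{d-1}$ intervals whose widths sum to at most $\mathrm{vol}(I)/d$.*

*Proof.* If $\mathrm{width}(I)\le\mathrm{vol}(I)/d$, keep $I$ whole. This always applies when $d=1$. Otherwise, cut $I$ at a boundary attaining its width. The two parts have total volume at most $(1-1/d)\,\mathrm{vol}(I)$. Apply induction to each with parameter $d-1$. The resulting widths sum to at most $(1-1/d)\,\mathrm{vol}(I)/(d-1)=\mathrm{vol}(I)/d$. ∎

Apply the lemma to the known epochs, obtaining $I_1,\dots,I_\ell$ in order. Algorithm 1 stores messages within an interval and recomputes messages between intervals.

**Algorithm 1.** SWEEP$(j)$.

> Start with an empty buffer. For each epoch $e\in I_j$, in order:
>
> 1. Start a new inbox, and move the buffered messages addressed to $e$ into it.
> 2. For each $i<j$, call SWEEP$(i)$. From each list of writes that this call reports, copy the writes with tag $e$ into the inbox.
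> 3. Execute $e$ by Lemma 6.
> 4. Add to the buffer the messages from $e$ to later epochs of $I_j$.
> 5. Report the sorted writes of $e$ to the immediate caller, and then discard them.

A ***replay*** calls SWEEP$(1),\dots,$ SWEEP$(\ell)$.

**Lemma 8.** *A replay reports the writes of every known epoch. It uses $O(W/d)$ words and $2^{O(K)}(W/p+T)\log^3n$ time.*

*Proof.* By induction on $e$, lines 1 and 2 assemble exactly the inbox of $e$, so line 3 reproduces its writes.

Indices strictly decrease along the recursion stack, so each interval has at most one active call. Between epochs, the buffer of $I_j$ holds exactly its internal messages that cross the current boundary. The call therefore needs $O(\mathrm{width}(I_j)+b)$ words. By Lemma 7, the total is $O(W/d+2^db)=O(W/d)$.

Let $\sigma_j-1$ be the number of epoch executions caused by calling SWEEP$(1),\dots,$ SWEEP$(j)$. Then $\sigma_0=1$ and
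$$\sigma_j=(1+|I_j|)\,\sigma_{j-1}\le2^{|I_j|}\sigma_{j-1}.$$
A replay thus executes fewer than $2^K$ epochs. Each execution costs the time in Lemma 6, plus $O(K)$ sorts of $O(W)$ items to select and copy messages. ∎

### C. Learning the Tags

It remains to find the tags. We execute the epochs for the first time in order. When epoch $e$ begins, the tags of all earlier epochs are complete. We count their messages and compute the partition of Lemma 7, in $K^{O(1)}\lceil W/p\rceil\log n$ time.

We then execute $e$ as in Lemma 6, but without an inbox. Each step has $O(1)$ rounds of reads. At each round, suspend the epoch and perform one replay. Whenever the replay reports a list of writes, every pending read searches it and keeps the largest eligible write seen so far. Comparing the result with the writes of $e$ itself gives the true source. If the source belongs to an earlier epoch, give it tag $e$.

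To set tags without write conflicts, sort the serial numbers, remove duplicates, and use one parallel loop for each of the $w$ bit positions in a word. These replays never consult tag $e$, so they are valid while it is incomplete. When the epoch ends, tag $e$ is complete. Marks and outputs are issued only during this first execution, with duplicate marks removed by sorting.

*Proof of Theorem 2.* The procedure uses at most $c_1W/d$ words for some constant $c_1$. Take $d=\lceil2c_1W/(\beta n)\rceil$. For small enough $c$, this is at most $\frac12\log\log n$. The procedure then fits in half the workspace of Lemma 5. The other half can hold the program's random words, if any, so that every replay sees the same ones.

There are $O(T+K)$ pairs consisting of an epoch and a step in which it takes part. Hence there are $O(T+K)$ replays, and they dominate the running time. Lemma 8 and $K=2^{O(W/n)}$ give the stated bound. ∎

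### D. Applications

*Proof of Corollary 3.* For small enough $c$, the factor $2^{2^{O(W/n)}}$ is at most $\log n$. Since $p\le n$, the time is $(n/p)\,\mathrm{polylog}(n)$. The schedule consists of polylogarithmically many parallel loops, each with $n\,\mathrm{polylog}(n)$ iterations of polylogarithmic cost. Implementing these loops by binary forking gives polylogarithmic span and $O(\log n)$ words of stack. ∎

For Table I, a constant number of sorts and prefix sums convert an edge array into adjacency lists on consecutively numbered vertices. We then run the cited algorithm, which has polylogarithmic span. The superlinear work in the planarity algorithm comes from connectivity and bucket sorting, and Definition 1 charges sorting linearly. The minimum spanning forest algorithm uses only polylogarithmically many random bits. We restart it with cleared marks and fresh bits whenever it exceeds four times its bound on expected work or span.

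Theorem 2 also applies to sequential algorithms, for which $T=O(W)$.

**Corollary 9.** *A deterministic linear-time word-RAM algorithm with the input and output conventions of Definition 1 can be run with $O(1)$ extra words in $O(n^2\log^3n)$ time.*

## IV. The Limits of Black-Box Scheduling

In this section, we prove Theorem 4. A *machine* has a free random tape and unlimited computing power. Its entire state between oracle calls fits in $2n$ words. An in-place schedule for $n$ one-word records and $p=o(n)$ processors becomes such a machine when its calls are serialized. Its running time is at least the number of calls divided by $p$.

Our hard programs ignore their input, so the machine may use the whole array as it likes. They evaluate fixed graphs, whose adjacency lists and layers are supplied by one more black-box instruction.

### A. Guessing Labels

Let $G$ be a directed acyclic graph (DAG) of in-degree at most 2, whose vertices are named by words. Let $H$ be a uniformly random function from three words to one. A vertex $v$ with parents $u_1,u_2$ has ***label***
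$$L(v)=H(v,L(u_1),L(u_2)),$$
with 0 in place of the label of a missing parent. This call *computes* $v$.

An algorithm may also make *claims* $(v,a)$. The claim *shows* $v$ if $a=L(v)$. By convention, a call $H(v,a_1,a_2)$ is immediately preceded by the claims $(u_i,a_i)$ for the parents of $v$. A vertex is ***guessed*** if it is shown when it has not yet been computed. The following compression argument is standard [13], [14].

**Lemma 10.** *Suppose a deterministic algorithm makes at most $2^{w/4}-1$ calls and claims. The probability that it guesses at least $r$ vertices is at most $2^{-rw/2}$. If it also takes $s$ words of advice, then, except with probability $2^{-w}$, no advice makes it guess more than $2s+1$ vertices.*

*Proof.* We encode any $H$ for which $r$ vertices are guessed. For each of them, give the position of the claim that guesses it and the position of the first call that computes it, if any. There are at most $2^{rw/2}$ choices for these hints. Then list all values of $H$ except the labels of these $r$ vertices, in the order in which the following decoder needs them.

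The decoder runs the algorithm. It answers a hinted call from the earlier hinted claim, a repeated call from memory, and any other call from the list. Afterwards it completes the table of $H$, taking first arguments in topological order and non-vertices last. On reaching $v$, it knows the labels of the parents of $v$. It can therefore locate the entry defining $L(v)$ and fill it in if it was omitted.

The list omits $rw$ bits, which proves the first assertion. For the second, take $r=2s+2$ and a union bound over the $2^{sw}$ advice strings. ∎

### B. Programs with Too Much Work

A ***pebbling*** is a sequence of vertex sets $P_0,P_1,\dots$. Move $t$ may compute one vertex, provided its parents lie in $P_{t-1}$. That vertex is the only possible member of $P_t\setminus P_{t-1}$. For an interval of moves $I=(a,a']$, let
$$\mathrm{low}(I)=\min_{a\le t\le a'}|P_t|.$$
Counts of computed vertices always refer to distinct vertices.

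Say that a vertex set $U$ is *linked* to $V$ if, for every $j$, any $j$ vertices of $U$ and any $j$ vertices of $V$ are joined by $j$ vertex-disjoint paths. We use the following standard fact.

> (F) Suppose $U$ is linked to $V$, $|P_a|\le y$, and $(a,a']$ computes more than $y$ vertices of $V$. Then it computes all but at most $y$ vertices of $U$.

Otherwise, $y+1$ disjoint paths lead from uncomputed vertices of $U$ to computed vertices of $V$. One of them avoids $P_a$. Working backwards along it, each of its vertices must be computed in $(a,a']$, a contradiction.

An $m$-superconcentrator is a DAG whose $m$ inputs are linked to its $m$ outputs. These exist with in-degree 2, size $O(m)$ and depth $O(\log m)$ [24].

Fix an integer $u\ge1$, and let $m_k=20u2^k$. Let $G_0$ be an $m_0$-superconcentrator. Following [10], [11], build $G_k$ from three $m_k$-superconcentrators $S_1,S_2,S_3$ and two copies $A_1,A_2$ of $G_{k-1}$. For $i=1,2$:

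- The inputs of $A_i$ are identified with the first $m_{k-1}$ outputs of $S_i$.
- Input $j$ of $S_{i+1}$ has two parents: output $j$ of $S_i$ and output $j\bmod m_{k-1}$ of $A_i$.

The inputs of $G_k$ are those of $S_1$, and its outputs are those of $S_3$. It has size $O((k+1)m_k)$ and depth $O(2^k\log m_k)$. Its inputs are linked to the outputs of each $S_i$, and the outputs of $A_i$ are linked to those of $S_{i+1}$.

**Lemma 11.** *Let $m=m_k$. In a pebbling of $G_k$, suppose an interval $J$ starts with at most $m/10$ pebbles and computes at least $m/2$ outputs. Then $J$ contains disjoint intervals $I$, each computing at least $9m/10$ inputs, such that*
$$\sum_I2^{\mathrm{low}(I)/u}\ \ge\ 2^{2^k}.$$

*Proof.* Let $\theta=m/20=u2^k$, and call a time $t$ *light* if $|P_t|\le\theta$.

Suppose first that some subinterval contains no light time, endpoints included, and computes more than $m/10$ outputs of one $S_i$. Extend it backwards to the last light time in $J$, or to the start of $J$ if there is none. The extension $I$ starts with at most $m/10$ pebbles. Also $\mathrm{low}(I)\ge\theta$, since a move adds at most one pebble. By (F), $I$ computes at least $9m/10$ inputs, so $I$ alone proves the lemma.

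Assume now that there is no such subinterval. Call a subinterval *$i$-busy* if it computes at least $m/4$ outputs of $S_i$. It contains a light time no later than the moment at which $m/10+1$ of these have been computed. After that time it computes at least $3m/20-1>\theta$ of them. By (F), it then computes at least $m-\theta$ inputs of $G_k$. If $i>1$, it also computes at least $m/2-\theta$ outputs of $A_{i-1}$ after that time.

For $k=0$, regard $G_0$ as $S_1$. The interval $J$ splits into two 1-busy intervals, and the sum is at least 2.

For $k>0$, consider an $(i+1)$-busy interval. From its light time onward, it satisfies the induction hypothesis for the pebbling restricted to $A_i$, because $\theta=m_{k-1}/10$ and $m/2-\theta\ge m_{k-1}/2$. Each resulting subinterval computes at least $9m_{k-1}/10\ge m/4$ outputs of $S_i$, and so is $i$-busy.

Apply this to the 3-busy interval $J$, and again inside each resulting 2-busy interval. We obtain disjoint 1-busy intervals. The copies $A_1$ and $A_2$ are disjoint, so their pebble counts add. The two sums therefore multiply, giving at least $2^{2^{k-1}}\cdot2^{2^{k-1}}$. ∎

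*Proof of Theorem 4(a).* Take the least $u$ with $m_k\ge40(4n+1)$, so that $m_k=\Theta(n)$. Attach a binary tree to the outputs of $G_k$. The program evaluates this graph by layers and outputs the label of the root. Its work is $O(kn)$ and its span is $O(\log^2n)$.

Suppose a machine makes fewer than $n2^{2^{k-1}}\le n^{3/2}$ calls. Fix its random tape, and treat its answer as a claim about the root. Let $P_t$ be the set of vertices guessed by the part of the execution after call $t$, viewed as an execution on its own. These sets form a pebbling. Indeed, if call $t$ computes $v$, the parents of $v$ are shown just before it and lie in $P_{t-1}$. Any member of $P_t$ that call $t$ does not compute also lies in $P_{t-1}$.

Apply Lemma 10 to the algorithm that resumes the machine from a state given as advice, for at most $n^{3/2}$ calls. Apply it also to the whole execution, without advice. With probability $1-o(1)$, we get $|P_t|\le4n+1\le u2^{k-1}$ for all $t$, and $P_0=\emptyset$.

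In that event, a correct answer requires computing every output of $G_k$. Each term in Lemma 11 is at most $2^{2^{k-1}}$, so there are at least $2^{2^{k-1}}$ intervals. Each contains more than $n$ calls, which exceeds the machine's budget. The machine is therefore correct with probability $o(1)$. ∎

### C. Programs with Too Much Span

We use Schnitger's depth-robust graphs [25] in the following form. There is a constant $\delta>0$ such that, for every sufficiently large $g$, some DAG on $g$ vertices with in-degree at most 2 retains a path of at least $\sqrt g$ vertices after any set of at most $2\delta g$ vertices is deleted.

Let $G$ consist of $q=\lceil\kappa n/g\rceil$ disjoint copies of this graph, for a constant $\kappa$ chosen below, and let $N=qg$. Write $(i,v)$ for vertex $v$ of copy $i$. A ***challenge*** is a vector $x\in[g]^q$. A ***responder*** is a deterministic algorithm that receives $3n$ words of advice and a challenge. It succeeds if it shows $(i,x_i)$ for every $i$.

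Arguments for memory-hard functions [15], [16] force a long chain of calls after a random challenge. We need the costs in the $q$ copies to add up, even though the advice can mix their labels. To show this, we run the responder on many independent challenges and count chains of runs, in the manner of Nguyen and Onak [26].

**Lemma 12.** *There are constants $\kappa\ge1$ and $\gamma>0$ with the following property, for $c_0$ and $g\le n$ sufficiently large. Suppose a responder makes at most $\gamma g^{1/6}q$ calls and claims. Then, except with probability $2^{-w}$ over $H$, it succeeds on fewer than a tenth of the challenges for every advice string.*

*Proof.* Choose $0<\eta\le\delta/32$ with $(e/\eta)^\eta\le e^{\delta/32}$. Choose $\kappa\ge32/\eta$ with $10e^{-\delta\kappa/32}\le1/2$, and note that $q\ge\kappa$. Put $\gamma=\eta/2$ and $h=g^{1/6}/2$. A run *touches* a vertex if it shows or computes it. Each run touches at most $\eta hq$ vertices.

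Consider the algorithm that runs the responder on $g$ challenges in succession, restarting from the same advice each time. Its own advice is the responder's advice together with the challenges. For large $c_0$, the challenges take at most $\eta N/8$ words. By Lemma 10, except with probability $2^{-w}$, this algorithm never guesses more than $\eta N$ vertices. Fix such an $H$, and suppose that some advice succeeds on a tenth of the challenges.

*Removing expensive copies and popular vertices.* Each run touches more than $h$ vertices in at most $\eta q$ copies. There are at most $(e/\eta)^{\eta q}$ possibilities for this set of copies. Hence some family $\mathcal X$ of successful challenges has density at least $e^{-\delta q/32}/10$ in $[g]^q$ and shares one such set $R$.

Call a vertex *popular* if the run on a uniform member of $\mathcal X$ touches it with probability greater than $h/g$. The set $Y$ of popular vertices has size at most $\eta hq\cdot g/h=\eta N$.

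Draw $x^1,\dots,x^g$ independently and uniformly from $\mathcal X$, and run them in succession. Let $B_j$ be the set of vertices guessed by this combined execution up to the end of run $j$, with $B_0=\emptyset$. Since $|B_g|\le\eta N$, we can fix $j$ with
$$\mathbb E\,|B_j\setminus B_{j-1}|\le\eta q.$$

*Many copies need long paths.* Call a vertex *deep* if it ends a path of at least $\sqrt g$ vertices avoiding $Y\cup B_{j-1}$. This set has at most $2\eta N$ vertices, so at least half the copies contain at most $\delta g$ of them. Each such copy has at least $\delta g$ deep vertices. Otherwise, deleting those as well would contradict depth-robustness. Thus at least $\delta N/2$ vertices are deep.

Condition on the first $j-1$ runs. By a Chernoff bound, a uniform challenge names fewer than $\delta q/4$ deep vertices with probability at most $e^{-\delta q/16}$. For $x^j$, which is uniform in $\mathcal X$, this probability is at most $10e^{-\delta q/32}\le1/2$.

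Call copy $i$ *good* if $(i,x^j_i)$ is deep, $i\notin R$, and the copy contains no vertex of $B_j\setminus B_{j-1}$. The expected number of good copies is at least
$$\delta q/8-2\eta q\ \ge\ \delta q/16.\tag{1}$$

*Long paths are unlikely.* A good copy contains a path of at least $\sqrt g=8h^3$ vertices that avoids $Y\cup B_j$ and whose last vertex is shown in run $j$. Let $r(v)$ be the first run to touch $v$. No vertex of the path has been guessed by the end of run $j$. Working backwards, each vertex $v$ of the path is therefore computed in run $r(v)$, and that run also touches its predecessor. In particular, $r$ is nondecreasing along the path.

Since $i\notin R$, each run touches at most $h$ vertices of the copy. So $r$ takes at least $8h^2$ values on the path. With $k=\lceil6h^2\rceil\le8h^2-1$, we obtain runs
$$j=j_0>j_1>\dots>j_k$$
such that each consecutive pair touches a common unpopular vertex of copy $i$.

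Fix $i\notin R$ and such a sequence of indices, and reveal the challenges in the displayed order. Each is independent of the previous ones. Its run meets one of the at most $h$ unpopular vertices that the preceding run touched in this copy with probability at most $h^2/g$. Thus copy $i$ is good with probability at most
$$\binom gk\Big(\frac{h^2}{g}\Big)^k\le\Big(\frac{eh^2}{k}\Big)^k\le2^{-k}.$$
For large $g$, this is less than $\delta/16$, contradicting (1). ∎

*Proof of Theorem 4(b).* Let $C$ and $F$ be further independent random oracles, with values in $[g]$ and in words, respectively. The program labels $G$ and sets $y_0=0$. For $j=1,\dots,g$, it computes
$$x_{j,i}=C(j,i,y_{j-1}),\qquad y_j=\bigoplus_{i=1}^qF\big(j,i,y_{j-1},L(i,x_{j,i})\big).$$
It outputs $y_g$. Its work is $O(N)=O(n)$ and its span is $O(g\log n)$.

Let $M=\gamma g^{1/6}q/3$. Suppose a machine makes at most $gM/2$ calls, and fix its random tape. Let $t_j$ be the first time by which it has made all $q$ calls to $F$ that define $y_j$, or infinity if it never does. Put $t_0=0$.

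Until the last of these calls is answered, $y_j$ is uniform given everything the machine has seen. By a union bound, the following therefore holds with probability $1-o(1)$. No call to $C$ or $F$ with first argument $j+1$ and third argument $y_j$ occurs by time $t_j$, for any $j$, and the answer is correct only if $t_g$ is finite. In this event, a correct answer implies $t_0<t_1<\dots<t_g<\infty$.

Let $E_j$ be the event that the following three conditions hold:

1. $t_{j-1}$ is finite;
2. no call to $C$ or $F$ with first argument $j$ and third argument $y_{j-1}$ occurs by time $t_{j-1}$;
3. $t_j-t_{j-1}\le M$.

For fixed $j$, $C$ and $F$, define a responder whose advice is a machine state and a word $y$. On challenge $x$, it resumes the machine for at most $M$ calls and answers $C(j,i,y)$ with $x_i$. It turns each call $F(j,i,y,a)$ into the claim $((i,x_i),a)$. It makes at most $3M$ claims and calls to $H$, so Lemma 12 applies.

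Condition on everything except the $q$ values $C(j,\cdot,y_{j-1})$. This determines whether conditions 1 and 2 hold and, if they do, the state at time $t_{j-1}$. Take that state and $y_{j-1}$ as advice. The responder's set of successful challenges is then determined, because it overrides the unconditioned values. The true challenge is still uniform, and $E_j$ requires it to be successful. By Lemma 12,
$$\Pr[E_j]\le\tfrac1{10}+2^{-w}.$$

Outside an event of probability $o(1)$, a correct execution with at most $gM/2$ calls satisfies at least $g/2$ of the events $E_j$. By Markov's inequality, the machine is correct with probability at most $1/5+o(1)$. Success probability $1/2$ therefore requires more than $gM/2=\Omega(ng^{1/6})$ calls. ∎

## References

[1] M. T. Goodrich and V. Sridhar, "Raiders of the lost log: Synchronous parallel in-place models and algorithms," arXiv:2606.15969, 2026.

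[2] R. P. Brent, "The parallel evaluation of general arithmetic expressions," *J. ACM*, 1974.

[3] Y. Gu, O. Obeya, and J. Shun, "Parallel in-place algorithms: Theory and practice," *APOCS*, 2021.

[4] C. Hutton and A. Melrod, "Encoding schemes for parallel in-place algorithms," arXiv:2503.06999, 2025.

[5] G. Franceschini, S. Muthukrishnan, and M. Pătraşcu, "Radix sorting with no extra space," *ESA*, 2007.

[6] J. Cook, S. Ghentiyala, I. Mertz, E. Pyne, and N. Sheffield, "The structure of in-place space-bounded computation," arXiv:2510.12005, 2025.

[7] J. Hopcroft, W. Paul, and L. Valiant, "On time versus space," *J. ACM*, 1977.

[8] W. Paul and R. Reischuk, "On time versus space II," *J. Comput. Syst. Sci.*, 1981.

[9] R. R. Williams, "Simulating time with square-root space," *STOC*, 2025.

[10] T. Lengauer and R. E. Tarjan, "Asymptotically tight bounds on time-space trade-offs in a pebble game," *J. ACM*, 1982.

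[11] W. J. Paul, R. E. Tarjan, and J. R. Celoni, "Space bounds for a game on graphs," *Math. Systems Theory*, 1977.

[12] G. Bilardi and L. De Stefani, "A universal bound on the space complexity of directed acyclic graph computations," arXiv:2410.20547, 2024.

[13] C. Dwork, M. Naor, and H. Wee, "Pebbling and proofs of work," *CRYPTO*, 2005.

[14] S. Dziembowski, T. Kazana, and D. Wichs, "One-time computable self-erasing functions," *TCC*, 2011.

[15] J. Alwen, B. Chen, K. Pietrzak, L. Reyzin, and S. Tessaro, "Scrypt is maximally memory-hard," *EUROCRYPT*, 2017.

[16] J. Blocki and B. Holman, "Data-dependent memory-hard functions: Sustained space and cumulative complexity trade-offs in the parallel random oracle model," arXiv:2508.06795, 2025.

[17] K. E. Batcher, "Sorting networks and their applications," *AFIPS Spring Joint Computer Conference*, 1968.

[18] T. Leighton, "Tight bounds on the complexity of parallel sorting," *IEEE Trans. Comput.*, 1985.

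[19] R. J. Anderson and G. L. Miller, "Deterministic parallel list ranking," *Algorithmica*, 1991.

[20] R. Cole and U. Vishkin, "Approximate parallel scheduling II: Applications to logarithmic-time optimal parallel graph algorithms," *Inf. Comput.*, 1991.

[21] V. Ramachandran and J. Reif, "Planarity testing in parallel," *J. Comput. Syst. Sci.*, 1994.

[22] P. Kelsen, "An optimal parallel algorithm for maximal matching," *Inf. Process. Lett.*, 1994.

[23] S. Pettie and V. Ramachandran, "Randomized minimum spanning tree algorithms using exponentially fewer random bits," *ACM Trans. Algorithms*, 2008.

[24] N. Pippenger, "Superconcentrators," *SIAM J. Comput.*, 1977.

[25] G. Schnitger, "On depth-reduction and grates," *FOCS*, 1983.

[26] H. N. Nguyen and K. Onak, "Constant-time approximation algorithms via local improvements," *FOCS*, 2008.
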